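# On Tracking Concept Drifts by Diffusion: A Short Proof of the Excess-Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short proof of the theorem of Towfic, Chen, and Sayed that bounds the excess-risk of a diffusion network tracking a random walk. Each diffusion update is an average of ordinary stochastic gradient steps, so the network bound follows from expanding one square for a single learner. The proof covers the full original step-size range and uses no approximations. It keeps a factor $1+O(\mu)$ that the original statement neglects, and we show that this factor is necessary.

## 1. Introduction

A stochastic gradient learner with constant step-size $\mu$ can follow an optimal classifier that moves over time, a situation known as *concept drift*. Its performance is measured by the *excess-risk*, which compares its expected loss on fresh data with the best value currently attainable. In a *diffusion* network, several learners also average their estimates and gradients with those of their neighbors.

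The main result of Towfic, Chen, and Sayed [1, Theorem 4] is that such a network can track an optimizer that performs a random walk. The asymptotic excess-risk at every node is bounded by a noise term of order $\mu$, a tracking term of order $\mu^{-1}$, and a constant. Their proof extends the stationary analysis of Chen and Sayed [2]. It expresses the errors through random matrices of averaged Hessians, imports a lemma from [2] on the combined gradient noise, and reduces three vector recursions to a scalar one.

The shortest later treatment known to us is by Vlaski, Rizk, and Sayed [4], who show that any mean-square contractive algorithm can track a random walk. For diffusion, they take the contraction property from the fixed-point analysis in [3]. Their result allows distinct local minimizers and biased drift. It treats the network-averaged error without gradient exchange, and recovers the bound of [1] up to constant factors. Single learners under more general drift are studied in [5].

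In comparison to these works, we do not analyze the network update as an operator. We observe that it is a convex combination of steps that each involve one risk function and one noise term. The estimate for such a step is classical [6], and it passes to any average.

Two further ingredients come from earlier work. Applying Jensen's inequality to the combination steps and following the worst node is due to [1, 2]. Normalizing the gradient weights by their column sums appears in the proof of [3, Lemma 3], where it is applied to the noise. We apply it to the entire update.

## 2. Problem Formulation and Algorithm

There are $N$ nodes. At time $i$, node $k$ has a twice continuously differentiable risk function $J_{k,i}:\mathbb R^M\to\mathbb R$. As in [1], the risks at time $i$ may differ across nodes but have a common minimizer $\boldsymbol w_i^o$. Boldface letters denote random vectors. The excess-risks of node $k$ and of the network are

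$$
\mathrm{ER}_k(i)\triangleq \mathbb E\{J_{k,i}(\boldsymbol w_{k,i-1})-J_{k,i}(\boldsymbol w_i^o)\},\qquad
\mathrm{ER}(i)\triangleq\frac1N\sum_{k=1}^N \mathrm{ER}_k(i),
$$

where the estimates $\boldsymbol w_{k,i}$ are produced as follows.

**Algorithm 1 (Diffusion strategy [1, 2]).** Let $A_1=[a_{1,\ell k}]$, $A_2=[a_{2,\ell k}]$, and $C=[c_{\ell k}]$ be non-negative $N\times N$ matrices. The columns of $A_1$ and $A_2$, and the rows of $C$, sum to one. Start from estimates with finite mean-square-error (MSE), and for $i\ge1$ compute

$$
\begin{aligned}
\boldsymbol\phi_{k,i-1}&=\sum_{\ell}a_{1,\ell k}\,\boldsymbol w_{\ell,i-1},\\
\boldsymbol\psi_{k,i}&=\boldsymbol\phi_{k,i-1}-\mu\sum_{\ell}c_{\ell k}\,\widehat\nabla J_{\ell,i-1}(\boldsymbol\phi_{k,i-1}),\\
\boldsymbol w_{k,i}&=\sum_{\ell}a_{2,\ell k}\,\boldsymbol\psi_{\ell,i}.
\end{aligned}\tag{1}
$$

Here $\widehat\nabla J$ is a noisy gradient. We write the column sums of $C$ and their extremes as

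$$
c_k\triangleq\sum_\ell c_{\ell k},\qquad C_*\triangleq\min_k c_k,\qquad \|C\|_1=\max_k c_k .
$$

## 3. Excess-Risk, MSE, and Main Assumptions

We use Assumptions 1, 2, and 4 of [1], with the conditioning and time indices that the proof in [1] relies on made explicit (see Appendix A). Let $\mathcal F_i$ be the history of the risks, minimizers, and estimates up to time $i$.

**(Assumption 1)** *There are constants $0<\lambda_{\min}\le\lambda_{\max}<\infty$ such that $\lambda_{\min}I_M\le\nabla^2J_{k,i}(w)\le\lambda_{\max}I_M$ for all $k$, $i$, and $w$.*

Put $e=w-\boldsymbol w_i^o$. The gradient vanishes at $\boldsymbol w_i^o$, so integrating along the segment from $\boldsymbol w_i^o$ to $w$ gives the standard inequalities

$$
e^{\mathsf T}\nabla J_{k,i}(w)\ge\lambda_{\min}\|e\|^2,\qquad \|\nabla J_{k,i}(w)\|\le\lambda_{\max}\|e\|. \tag{2}
$$

Integrating the second inequality along the same segment gives

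$$
J_{k,i}(w)-J_{k,i}(\boldsymbol w_i^o)\le\tfrac12\lambda_{\max}\|e\|^2. \tag{3}
$$

**(Assumption 2)** *There are constants $\alpha,\sigma_v^2\ge0$ such that, at each point $\boldsymbol\phi=\boldsymbol\phi_{k,i-1}$, the gradient noise $\boldsymbol v=\widehat\nabla J_{\ell,i-1}(\boldsymbol\phi)-\nabla J_{\ell,i-1}(\boldsymbol\phi)$ satisfies*

$$
\mathbb E\{\boldsymbol v\mid\mathcal F_{i-1}\}=0,\qquad
\mathbb E\|\boldsymbol v\|^2\le\alpha\,\mathbb E\|\boldsymbol\phi-\boldsymbol w_{i-1}^o\|^2+\sigma_v^2. \tag{4}
$$

The noises at different nodes may be arbitrarily correlated.

**(Assumption 3)** *The minimizer follows a random walk, $\boldsymbol w_i^o=\boldsymbol w_{i-1}^o+\boldsymbol q_i$. The increment $\boldsymbol q_i$ has mean zero and covariance $Q$. It is independent of $\mathcal F_{i-1}$ and the gradient noises of iteration $i$, taken together.*

In particular, $\boldsymbol q_i$ is independent of $\boldsymbol x-\boldsymbol w_{i-1}^o$ when $\boldsymbol x$ is any of the estimates in (1). For these estimates,

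$$
\mathbb E\|\boldsymbol x-\boldsymbol w_i^o\|^2=\mathbb E\|\boldsymbol x-\boldsymbol w_{i-1}^o\|^2+\operatorname{Tr}(Q). \tag{5}
$$

This identity is our only use of Assumption 3.

## 4. Non-Stationary Environments

**Theorem 1 (Excess-risk under random-walk drift).** *Let Assumptions 1–3 hold, and let*

$$
0<\mu<\bar\mu\triangleq\frac{2\lambda_{\min}C_*}{\|C\|_1^2(\lambda_{\max}^2+\alpha)}. \tag{6}
$$

*Then every node $k$ satisfies*

$$
\limsup_{i\to\infty}\mathrm{ER}_k(i)\le
\frac{1}{1-\mu/\bar\mu}\left[\frac{\|C\|_1^2\sigma_v^2\lambda_{\max}}{4\lambda_{\min}C_*}\,\mu+\frac{\operatorname{Tr}(Q)\lambda_{\max}}{4\lambda_{\min}C_*}\,\mu^{-1}\right]+\frac{\lambda_{\max}}2\operatorname{Tr}(Q). \tag{7}
$$

*The same bound holds for $\mathrm{ER}(i)$.*

*Proof.* Condition (6) forces every column sum $c_n$ to be positive. We may therefore regroup (1) as

$$
\boxed{\;\boldsymbol w_{k,i}=\sum_{n,\ell}a_{2,nk}\frac{c_{\ell n}}{c_n}\,\boldsymbol z_{\ell n},\qquad
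\boldsymbol z_{\ell n}\triangleq\boldsymbol\phi_{n,i-1}-\mu c_n\widehat\nabla J_{\ell,i-1}(\boldsymbol\phi_{n,i-1}).\;} \tag{8}
$$

The weights are non-negative and sum to one. Thus $\boldsymbol w_{k,i}$ is an average of single-learner steps $\boldsymbol z_{\ell n}$, and each step starts from an average of the previous estimates. By convexity of $\|\cdot\|^2$, *the MSE of an average is at most the largest MSE of its terms.*

Define

$$
m_i\triangleq\max_k\mathbb E\|\boldsymbol w_{k,i}-\boldsymbol w_i^o\|^2,\qquad
\beta\triangleq1-2\mu C_*\lambda_{\min}+\mu^2\|C\|_1^2(\lambda_{\max}^2+\alpha),
$$

and suppose inductively that $m_{i-1}<\infty$. Fix $\ell$ and $n$. Write $\eta=\mu c_n$ and $\boldsymbol e=\boldsymbol\phi_{n,i-1}-\boldsymbol w_{i-1}^o$, and let $\boldsymbol g$ and $\boldsymbol v$ be the true gradient and the noise in $\boldsymbol z_{\ell n}$. Then

$$
\begin{aligned}
\mathbb E\|\boldsymbol z_{\ell n}-\boldsymbol w_{i-1}^o\|^2
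&\overset{(a)}=\mathbb E\|\boldsymbol e-\eta\boldsymbol g\|^2+\eta^2\,\mathbb E\|\boldsymbol v\|^2\\
&\overset{(b)}\le\left[1-2\eta\lambda_{\min}+\eta^2(\lambda_{\max}^2+\alpha)\right]\mathbb E\|\boldsymbol e\|^2+\eta^2\sigma_v^2\\
&\overset{(c)}\le\beta\,m_{i-1}+\mu^2\|C\|_1^2\sigma_v^2 .
\end{aligned}\tag{9}
$$

Step (a) holds because $\boldsymbol v$ has mean zero given $\mathcal F_{i-1}$. Step (b) expands the square and applies (2) and (4). In step (c), averaging gives $\mathbb E\|\boldsymbol e\|^2\le m_{i-1}$, and the bracket lies between $(1-\eta\lambda_{\min})^2\ge 0$ and $\beta$ because $\mu C_*\le\eta\le\mu\|C\|_1$.

Averaging (9) with the weights in (8), and then applying (5), gives

$$
m_i\le\beta\,m_{i-1}+\mu^2\|C\|_1^2\sigma_v^2+\operatorname{Tr}(Q). \tag{10}
$$

Since $\beta\ge0$ and $1-\beta=2\mu\lambda_{\min}C_*(1-\mu/\bar\mu)>0$, it follows that

$$
\limsup_{i\to\infty}m_i\le\frac{\mu^2\|C\|_1^2\sigma_v^2+\operatorname{Tr}(Q)}{2\mu\lambda_{\min}C_*(1-\mu/\bar\mu)}. \tag{11}
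$$

Finally, (3) and (5) give $\mathrm{ER}_k(i)\le\frac12\lambda_{\max}\big(m_{i-1}+\operatorname{Tr}(Q)\big)$ for every $k$. This proves (7) for each node and for the network. $\square$

The bound displayed in [1, Theorem 4] differs from (7) in two ways. Its last term is $M$ times larger, and it omits the factor $(1-\mu/\bar\mu)^{-1}$. The proof in [1] also arrives at (11), and then replaces $1-\mu/\bar\mu$ by $1$ as a small step-size approximation. Theorem 1 therefore contains everything that proof establishes, under the same condition (6) and with the same leading constants.

The next example shows that the display in [1] can only be read in this approximate sense.

**Example 1.** Take $N=M=1$ and $J_{1,i}(w)=\frac\lambda2(w-\boldsymbol w_i^o)^2$. Let the gradient noise be i.i.d., independent of the walk, with mean zero and variance $\sigma_v^2$. Then $\lambda_{\min}=\lambda_{\max}=\lambda$, $\alpha=0$, and $\bar\mu=2/\lambda$. We have the exact relations

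$$
m_i=(1-\mu\lambda)^2m_{i-1}+\mu^2\sigma_v^2+Q,\qquad \mathrm{ER}_1(i)=\tfrac\lambda2(m_{i-1}+Q).
$$

Hence

$$
\lim_{i\to\infty}\mathrm{ER}_1(i)=\frac1{1-\mu/\bar\mu}\left[\frac{\sigma_v^2}4\,\mu+\frac Q4\,\mu^{-1}\right]+\frac\lambda2Q,
$$

so (7) holds with equality. If $\sigma_v^2+Q>0$, the inequality without the factor $(1-\mu/\bar\mu)^{-1}$ is false for every $\mu\in(0,\bar\mu)$. $\square$

## 5. Worst-Case Performance and Stationary Environments

This section is not needed for Theorem 1. It shows that the regrouping (8) loses nothing in the worst case. For this we use the classical contraction factor of a gradient step [6], which also appears in [1–3]. Let $\Lambda=\{\lambda_{\min},\lambda_{\max}\}$, and define

$$
\rho_n\triangleq\max_{h\in\Lambda}(1-\mu c_nh)^2+\alpha\mu^2c_n^2,\qquad
R\triangleq\max_n\frac{\mu^2c_n^2\sigma_v^2+\operatorname{Tr}(Q)}{1-\rho_n}.
$$

**Theorem 2 (Exact worst-case excess-risk).** *Let Assumptions 1–3 hold with $C_*>0$. Replace (6) by the weaker condition*

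$$
0<\mu\|C\|_1<\min_{h\in\Lambda}\frac{2h}{h^2+\alpha}. \tag{12}
$$

*Then every node $k$ satisfies*

$$
\limsup_{i\to\infty}\mathrm{ER}_k(i)\le\tfrac12\lambda_{\max}\big(R+\operatorname{Tr}(Q)\big). \tag{13}
$$

*If $A_1=A_2=I_N$, or if $C$ is doubly stochastic, then for all such parameter values there are admissible risks and noises that give equality at some node.*

*Proof.* Condition (12) gives $0\le\rho_n<1$ for all $n$. The map $w\mapsto w-\eta\nabla J_{\ell,i-1}(w)$ fixes $\boldsymbol w_{i-1}^o$, and its Jacobian has norm at most $\max_{h\in\Lambda}|1-\eta h|$. The bracket in step (b) of (9) can therefore be replaced by $\rho_n$. Averaging as before and using the definition of $R$, we get

$$
m_i\le\max_n\{\rho_nm_{i-1}+(1-\rho_n)R\}.
$$

Thus $\max\{m_i-R,0\}$ contracts by the factor $\max_n\rho_n<1$ at each iteration. The bound (13) follows from (3) and (5).

For equality, choose $n$ attaining $R$ and $h$ attaining $\rho_n$, and put $\eta=\mu c_n$. Give all nodes the same initial estimate and the same risk $\frac12h_i\|w-\boldsymbol w_i^o\|^2$, where $h_i=\lambda_{\max}$ if $i$ is a perfect square and $h_i=h$ otherwise. In iteration $i$, let the noise of every node at the point $w$ be

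$$
\xi_i\left(\alpha\|w-\boldsymbol w_{i-1}^o\|^2+\sigma_v^2\right)^{1/2}u,
$$

where $u$ is a fixed unit vector and the $\xi_i$ are fair signs, independent of each other and of the walk.

Under either hypothesis on the matrices, node $n$ evolves as a single learner with step-size $\eta$. (In the second case, all nodes keep identical estimates.) Its MSE $x_i$ is bounded by the first part, and

$$
x_i=\left[(1-\eta h_{i-1})^2+\alpha\eta^2\right]x_{i-1}+\eta^2\sigma_v^2+\operatorname{Tr}(Q).
$$

Hence $x_i-R=\rho_n(x_{i-1}-R)$ whenever $i-1$ is not a square. The gaps between squares tend to infinity, so $x_{j^2-1}\to R$. Since $\mathrm{ER}_n(j^2)=\frac12\lambda_{\max}\big(x_{j^2-1}+\operatorname{Tr}(Q)\big)$, equality holds in (13). $\square$

In a stationary environment, $Q=0$. If also $\mu\|C\|_1\le2/(\lambda_{\min}+\lambda_{\max})$, each $\rho_n$ is attained at $h=\lambda_{\min}$, and (13) becomes

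$$
\limsup_{i\to\infty}\mathrm{ER}_k(i)\le\frac{\lambda_{\max}\sigma_v^2\|C\|_1\,\mu}{4\lambda_{\min}-2\mu\|C\|_1(\lambda_{\min}^2+\alpha)}.
$$

For doubly stochastic $C$, condition (12) is the step-size condition of [1, Theorem 1], and the leading term above is the bound stated there.

## 6. General Discussion

Recursion (10) is the one obtained in [1, Appendix B]. The simplification lies in how it is derived and how it is converted to excess-risk.

| Task | Argument in [1] | Argument here |
|---|---|---|
| Combined gradients | Averaged Hessians for each pair of nodes, and a spectral bound on a random weighting matrix | One gradient at a time, using (2) |
| Combined noise | Lemma 3 of [2] | Not needed, since each step has one noise term |
| Network coupling | Three vector recursions, entrywise ordering, and induced matrix norms | The MSE of an average is at most the largest MSE |
| Passage to excess-risk | A weighted MSE, an approximation of its weight, and a trace bound by eigendecomposition | Relations (3) and (5) |

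In comparison to the route through [3] and [4], no fixed point of the network is constructed and no contraction theorem is imported.

The proof of Theorem 1 also shows which hypotheses matter. It uses $A_1$ and $A_2$ only to form averages, so they may vary deterministically with time and the network need not be connected. It uses Assumption 1 only through (2), so it applies to any continuously differentiable risks that satisfy (2), whether convex or not.

## 7. Conclusion

We proved the tracking bound of [1] by writing each diffusion update as an average of single-learner steps. The argument retains the necessary step-size correction and removes the dimension from the constant term. With a sharper one-step estimate, it also gives the exact worst-case excess-risk.

## Appendix A. Conventions in the Noise Model

### A.1. Conditioning

Assumption 2 of [1] centers the noise given the past estimates. When the minimizer is random, the history must include the minimizer and the risks as well. The proof in [1, Appendix B] uses this when it discards the cross term between the error and the noise, and [5, Assumption 1] likewise includes the minimizer in the history.

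Conditioning on the estimates alone would not suffice. Take $N=M=1$, $Q>0$, $J_{1,i}(w)=\frac12(w-\boldsymbol w_i^o)^2$, and $\boldsymbol w_0^o=\boldsymbol w_{1,0}=0$. Use the gradient approximation $\widehat\nabla J_{1,i-1}(w)=w$, so that all estimates remain zero. The noise equals $\boldsymbol w_{i-1}^o$. It has mean zero given the estimates and satisfies the variance bound with $\alpha=1$ and $\sigma_v^2=0$. Yet $\mathrm{ER}_1(i)=iQ/2$ is unbounded.

### A.2. Time index

Iteration $i$ uses the risks $J_{\ell,i-1}$. Accordingly, (4) measures distance from $\boldsymbol w_{i-1}^o$, as does [1, Appendix B]. If distance is instead measured from $\boldsymbol w_i^o$, then (5) shows that (4) holds with $\sigma_v^2+\alpha\operatorname{Tr}(Q)$ in place of $\sigma_v^2$. Theorem 1 still applies, and the only change in (7) is that the $\mu^{-1}$ term is multiplied by $1+\alpha\|C\|_1^2\mu^2$.
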